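\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\artanh}{artanh}

\title{Reliable Control of Polytopic Interconnected Systems:\\
an LMI Design with a Sharp Converse for Linear Controllers with a
Common Quadratic Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an LMI design of reliable decentralized guaranteed cost
state feedback for polytopic interconnected systems. It contains the
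design of Pujol, Rodellar and Rossell, removes two of its three
assumptions, and has a converse. The LMI is feasible, with no larger
mean cost bound, whenever some linear controller, possibly
centralized and dynamic, meets the objective for an enlarged
uncertainty model with a parameter-independent quadratic Lyapunov
function. The enlargement multiplies each interconnection bound by
less than $\pi/2$ and replaces a relative actuator tolerance
$\delta<1$ by
$\Psi(\delta)=\frac{\pi}{2}\delta/(\sqrt{1-\delta^2}+\delta\arcsin\delta)<1$.
Both bounds improve on the matrix cube theorem and are sharp for this
LMI. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method that
returns only stabilizing static gains can improve $\Psi$ at any
rational $\delta\in(0,1)$.
\textit{MSC-class: 93A14, 93D21, 90C22, 68Q17}
\end{abstract}

\section{Introduction}

An uncertain interconnected system is usually controlled by local
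feedback laws, each of which sees one subsystem. In guaranteed cost
control these laws must stabilize the whole system and keep a
quadratic cost below a known bound. For uncertainties described by
integral quadratic constraints, scaled Riccati equations give
necessary and sufficient conditions \cite{UPSU}. Their necessity
relies on uncertainties with memory, and does not carry over to
pointwise bounds.

Reliable control asks in addition that the guarantees survive
actuator failures \cite{Vei}. In the model of Yang, Wang and Soh
\cite{YWS}, the gain of each actuator lies in an interval
$[\lambda-\gamma,\lambda+\gamma]$. We call $\delta=\gamma/\lambda$
the tolerance; $\delta=1$ allows an outage. Pujol, Rodellar and
Rossell \cite[Theorem 3]{PRR} combined this model with polytopic
subsystems and with the slack variables of \cite{ATB}, and obtained a
sufficient linear matrix inequality (LMI) condition. It requires
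control weights $R_i<I$ and a rank condition on the interconnection
bounds. Later sufficient conditions include \cite{PRRP} and, for
systems with delays, \cite{Mah}. Free multipliers and a scalar
dilation parameter are now standard ways to relax such conditions
\cite{EPA}. They leave open how much is lost when the LMI is
infeasible.

The best answer that we know comes from the matrix cube theorem of
Ben-Tal and Nemirovski \cite{BN} and its extension to norm-bounded
blocks \cite{BNR,BEN}. For a common quadratic Lyapunov function, it
shows that the LMI with multipliers is feasible if the objective can
be met after all interconnection bounds and all tolerances are
multiplied by $\pi/2$. For general matrix cubes this constant is
sharp \cite{HKMS}. It is a weak guarantee for severe failures. Once
$\delta\geq 2/\pi$, the enlarged interval contains zero, so the design
is compared only with controllers that can do without the actuator.

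Our first objective is a design that contains \cite[Theorem 3]{PRR},
needs neither of its two restrictions, and has a stronger converse
(Theorem \ref{main}). The comparison class consists of all linear
time-invariant controllers, of any order and structure, that meet the
objective with a parameter-independent quadratic Lyapunov function.
The tolerance has to be enlarged only to
$$
\Psi(\delta)=\frac{\pi}{2}\,
\frac{\delta}{\sqrt{1-\delta^2}+\delta\arcsin\delta}
<\min\Big\{\frac{\pi}{2}\,\delta,\,1\Big\},\qquad 0<\delta<1 .
$$
For $\delta=0.5,\ 0.7,\ 0.9$ this gives $0.696,\ 0.875,\ 0.979$,
against $0.785,\ 1.100,\ 1.414$ from the matrix cube theorem. A
partial failure is never replaced by an outage, and the gain spread
$(\lambda+\gamma)/(\lambda-\gamma)$, measured in decibels, grows by a
factor of at most $\pi/2$. The improvement comes from a freedom that
exists in synthesis: each row of the feedback gain can be rescaled.
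The interconnection factor is also smaller than $\pi/2$. It depends
only on the orders of the two subsystems involved, and equals $1$,
$\pi^2/8$ and $4/3$ when both orders are $1$, $2$ and $3$.

Our second objective is to show that these bounds cannot be lowered.
Both are sharp for the proposed LMI (Theorem \ref{sharp}). Moreover,
improving $\Psi$ at a rational tolerance is NP-hard for any method of
static feedback design, even if the method has to certify stability
alone (Theorem \ref{hard}).

The LMI itself is assembled from standard devices; the contribution
is the converse and its optimality. The use of duality and Gaussian
vectors follows \cite{BN}, and averaging over a symmetry group is as
in \cite{CLP}. The hardness proof adapts ideas of
\cite{GRSW,BRS,DS}, as indicated there.

A $*$ denotes a block determined by symmetry, $\He(S)=S+S^T$, and
$\col$ stacks blocks in a column. Bold letters depend on the
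parameter, as in $\mathbf{A}=A(\alpha)$. Norms without a subscript are
Euclidean. Expectation is written $\E$, and
$\rms(y)=(\E\|y\|^2)^{1/2}$.

\section{Problem statement}

We study the system of \cite{PRR},
\begin{equation}\label{sys}
\dot x_i=\mathbf{A}_ix_i+\mathbf{B}_iu_i^F+\sum_{j\neq i}G_{ij}\,g_{ij}(t,x_j),
\qquad x_i(0)=x_{i0},\quad i=1,\dots,N,
\end{equation}
where $x_i\in\R^{n_i}$ is the local state, $u_i^F\in\R^{s_i}$ is the
signal delivered by the actuators, and the matrices $G_{ij}$ are
known. The unknown functions are taken regular enough for solutions
to exist.

\medskip\noindent\textit{Uncertain model}

The constant unknown parameter $\alpha$ lies in the unit simplex
$\Pi\subset\R^L$, and
$$
\mathbf{A}_i=\sum_{k=1}^L\alpha_kA_{ik},\qquad
\mathbf{B}_i=\sum_{k=1}^L\alpha_kB_{ik}.
$$

\noindent\textit{Interconnection assumption}

\begin{assum}\label{as1}
There are known matrices $W_{ij}$ with
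$\|g_{ij}(t,x_j)\|\leq\|W_{ij}x_j\|$ for all $t$ and $x_j$.
\end{assum}
Unlike \cite{PRR}, we allow $W_i=\sum_{j\neq i}W_{ji}^TW_{ji}$ to be
singular.

\medskip\noindent\textit{Cost function}

For arbitrary weights $Q_i>0$ and $R_i>0$, let
$$
J=\int_0^\infty \mathcal{C}(x,u^F)\,dt,\qquad
\mathcal{C}(x,u^F)=\sum_{i=1}^N\big(x_i^TQ_ix_i+(u_i^F)^TR_iu_i^F\big).
$$

\noindent\textit{Failure model}

The commanded input $u_i$ and the delivered input are related by
\begin{equation}\label{fail}
u^F_{i\ell}=\lambda_{i\ell}u_{i\ell}+\phi_{i\ell}(u_{i\ell}),\qquad
|\phi_{i\ell}(u_{i\ell})|\leq\gamma_{i\ell}|u_{i\ell}|,\qquad \ell=1,\dots,s_i,
\end{equation}
with $\lambda_{i\ell}>0$ and $\gamma_{i\ell}\geq0$. Put
$\Lambda_i=\diag(\lambda_{i\ell})$, $\Gamma_i=\diag(\gamma_{i\ell})$
and $\delta_{i\ell}=\gamma_{i\ell}/\lambda_{i\ell}$. Values of $g_{ij}$
and $\phi_{i\ell}$ that obey their bounds are called admissible.

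\medskip\noindent\textit{Control objective}

\begin{defn}\label{rgcc}
The laws $u_i=K_ix_i$ form a reliable guaranteed cost control, with
matrices $\mathbf{X}_i>0$, if
\begin{equation}\label{obj}
\frac{d}{dt}\sum_{i=1}^Nx_i^T\mathbf{X}_ix_i+\mathcal{C}(x,u^F)<0
\end{equation}
for all $\alpha\in\Pi$, all $x\neq0$ and all admissible values.
\end{defn}
Since $Q_i>0$, (\ref{obj}) implies exponential stability. Integration
then gives
\begin{equation}\label{bound}
J<\sum_{i=1}^Nx_{i0}^T\mathbf{X}_ix_{i0}\qquad(x_0\neq0).
\end{equation}

\noindent\textit{Comparison class}

\begin{defn}\label{quad}
A quadratic design consists of a controller
$\dot z=A_cz+B_cx$, $u=Kx+C_cz$, $z(0)=0$, of any order (possibly
zero), and a matrix $\mathcal{X}>0$, all independent of $\alpha$, such
that
$$
\frac{d}{dt}\,\col(x,z)^T\mathcal{X}\col(x,z)+\mathcal{C}(x,u^F)<0
$$
for all $\alpha\in\Pi$, all $(x,z)\neq0$ and all admissible values. No
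block structure is imposed. The diagonal block of $\mathcal{X}$ that
corresponds to $x_i$ is denoted by $\mathcal{X}_{ii}$.
\end{defn}

For $|t|\leq1$ and $0\leq\delta\leq1$, define
$$
h(t)=\frac2\pi\Big(\sqrt{1-t^2}+t\arcsin t\Big),\qquad
\Psi(\delta)=\frac{\delta}{h(\delta)},\qquad
\omega(\delta)=\frac{2\sqrt{1-\delta^2}}{\pi h(\delta)},
$$
and put $\Psi(\delta)=1$, $\omega(\delta)=0$ for $\delta>1$. Let
$c_n=\sqrt n\,\E|\theta_1|$, where $\theta$ is uniform on the unit
sphere of $\R^n$. Thus $c_1=1$, $c_2=2\sqrt2/\pi$ and $c_3=\sqrt3/2$.
For a standard Gaussian $g\in\R^n$ we have
$\sqrt{2/\pi}=\E\|g\|\;\E|\theta_1|<c_n$, so
$$
\kappa_{ij}:=\frac1{c_{n_i}c_{n_j}}<\frac\pi2 .
$$

\begin{defn}\label{enl}
The enlarged system is obtained by replacing $W_{ij}$ with
$\kappa_{ij}W_{ij}$ and $\gamma_{i\ell}$ with
$\lambda_{i\ell}\Psi(\delta_{i\ell})$. The polytope, the matrices
$G_{ij}$ and $\Lambda_i$, and the cost are unchanged.
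\end{defn}

\section{Main results}

\subsection{Instrumental tools}

\begin{lem}[Scaling]\label{scal}
Let $P$ be symmetric and let $(E_a,\tilde E_a)$ be finitely many pairs
of matrices. Suppose that
\begin{equation}\label{dual}
\tr(PZ)+2\sum_a\sqrt{\tr(E_aZE_a^T)\,\tr(\tilde E_aZ\tilde E_a^T)}<0
\end{equation}
for every nonzero $Z\geq0$. Then
$P+\sum_a(\tau_aE_a^TE_a+\tau_a^{-1}\tilde E_a^T\tilde E_a)<0$ for
some scalars $\tau_a>0$.
\end{lem}

\begin{pf}
Call the last matrix $P(\tau)$. The function $\tr(P(\tau)Z)$ is convex
in $\tau>0$ and linear in $Z$ on the compact convex set
$\{Z\geq0,\ \tr Z=1\}$. Its infimum over $\tau$ is the left side of
(\ref{dual}), whose maximum on this set is negative. By the minimax
theorem, $\inf_\tau\lambda_{\max}(P(\tau))<0$.
\end{pf}

\begin{lem}[Tolerance function]\label{tang}
\begin{enumerate}
\item[(i)] If $b,u$ are centered jointly Gaussian scalars and
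$\delta\geq0$, then
\begin{equation}\label{key}
\omega(\delta)\big(\E[bu]+\delta\rms(b)\rms(u)\big)\leq
\E[bu]+\Psi(\delta)\,\E|bu| .
\end{equation}
\item[(ii)] For $0<\delta<1$,
$$
\delta<\Psi(\delta)<\min\Big\{\frac\pi2\delta,1\Big\},\qquad
\frac{1+\Psi(\delta)}{1-\Psi(\delta)}\leq
\Big(\frac{1+\delta}{1-\delta}\Big)^{\pi/2}.
$$
\end{enumerate}
\end{lem}

\begin{pf}
The function $h$ is even and convex, with $h'(t)=\frac2\pi\arcsin t$,
$h(0)=2/\pi$ and $h(1)=1$.

(i) We may assume unit variances. If $t=\E[bu]$, then $\E|bu|=h(t)$ by
a classical formula \cite{Nab}. For $\delta\geq1$ the claim is
$0\leq\E[bu+|bu|]$. For $\delta<1$, the convex function
$t+\Psi(\delta)h(t)$ vanishes at $t=-\delta$, where its derivative is
$1-\delta h'(\delta)/h(\delta)=\omega(\delta)$. It lies above its
tangent $\omega(\delta)(t+\delta)$, which is (\ref{key}).

(ii) Since $0<h'<1$ on $(0,1)$, we have
$\max\{2/\pi,\delta\}<h(\delta)<1$. This gives the first claim. The
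second reads $\artanh\Psi(\delta)\leq\frac\pi2\artanh\delta$. Both
sides vanish at zero, and the left side has derivative
$\frac2\pi\sqrt{1-\delta^2}/(h(\delta)^2-\delta^2)$. With
$y=\delta^2=\sin^2\vartheta$, it is therefore enough to prove
$$
f(y):=(\cos\vartheta+\vartheta\sin\vartheta)^2
-\tfrac{\pi^2}4\sin^2\vartheta-\cos^3\vartheta\geq0 .
$$
Here $f'(y)=\vartheta\cot\vartheta+\vartheta^2-\frac{\pi^2}4+\frac32\cos\vartheta$,
so $f(0)=f(1)=f'(1)=0$, and $f''$ has the sign of
$$
\frac{\sin\vartheta\cos\vartheta-\vartheta+2\vartheta\sin^2\vartheta}
{\sin^3\vartheta}-\frac32 .
$$
The numerator and denominator of the first fraction vanish at zero,
and the ratio $4\vartheta/(3\sin\vartheta)$ of their derivatives
increases. Hence that fraction increases, from $4/3$ to $\pi/2$. So
$f$ is concave on some interval $[0,y_0]$ and convex on $[y_0,1]$. It
is nonnegative on the second interval because $f(1)=f'(1)=0$, and then
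on the first by concavity.
\end{pf}

\begin{lem}[Test vectors]\label{test}
Let $\zeta^0$ be a centered Gaussian vector in $\R^n\times\R^s$. There
is a random vector $\zeta=(p,v)$ such that:
\begin{enumerate}
\item[(i)] $\E f(\zeta)=\E f(\zeta^0)$ for every continuous function
$f$ that is positively homogeneous of degree two;
\item[(ii)] $\E\|Cp\|\geq c_n\rms(Cp)$ for every matrix $C$.
\end{enumerate}
\end{lem}

\begin{pf}
Write $\zeta^0=(Sg,\,S'g+S''g')$ with independent standard Gaussians
$g\in\R^n$ and $g'\in\R^s$. Multiply their joint law by the density
$\|g\|^2/n$, and under the new law put $\zeta=\sqrt n\,\zeta^0/\|g\|$.
Homogeneity gives (i). Moreover $p=\sqrt n\,S\theta$ with $\theta$
uniform on the sphere. For (ii), we may scale $C$ so that the
eigenvalues $\mu_a$ of $S^TC^TCS$ sum to one. Then $\rms(Cp)=1$, and
concavity of the square root gives
$\E\|Cp\|=\sqrt n\,\E(\sum_a\mu_a\theta_a^2)^{1/2}
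\geq\sqrt n\sum_a\mu_a\E|\theta_a|=c_n$.
\end{pf}

\subsection{LMI characterization}

For $p_i,x_i\in\R^{n_i}$ and $v_i,u_i\in\R^{s_i}$, put
$$
b_i=\mathbf{B}_i^Tp_i+v_i,\qquad
\Phi_i=2p_i^T\mathbf{A}_ix_i+x_i^TQ_ix_i-v_i^TR_i^{-1}v_i+2b_i^T\Lambda_iu_i,
$$
$$
F_\alpha(p,v;x,u)=\sum_{i}\Big(\Phi_i+2\sum_\ell\gamma_{i\ell}|b_{i\ell}u_{i\ell}|
+2\sum_{j\neq i}\|G_{ij}^Tp_i\|\,\|W_{ij}x_j\|\Big).
$$
Let $F^+_\alpha$ be the same function for the enlarged system. Both
functions are convex in $(x,u)$ and, separately, convex in $\alpha$.
Since $w^TRw=\max_v(2v^Tw-v^TR^{-1}v)$,
\begin{equation}\label{max}
\max_vF_\alpha(p,v;x,u)=\max\big(2p^T\dot x+\mathcal{C}(x,u^F)\big),
\end{equation}
where the second maximum is over the admissible values. Hence, with
$Y=\diag(\mathbf{X}_i^{-1})$ and $K=\diag(K_i)$, inequality (\ref{obj})
holds at $\alpha$ if and only if
\begin{equation}\label{exact}
F_\alpha(p,v;Yp,KYp)<0\quad\text{for all }(p,v)\neq0 .
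\end{equation}

By \emph{multipliers} we mean scalars $\tau_{ij}>0$ and diagonal
matrices $\Sigma_i>0$. They define the local functions
$$
H_i=\Phi_i+b_i^T\Sigma_ib_i+u_i^T\Gamma_i^2\Sigma_i^{-1}u_i
+\sum_{j\neq i}\big(\tau_{ij}\|G_{ij}^Tp_i\|^2+\tau_{ji}^{-1}\|W_{ji}x_i\|^2\big),
$$
and the inequality $2ab\leq\tau a^2+\tau^{-1}b^2$ gives
\begin{equation}\label{young}
F_\alpha\leq\sum_iH_i .
\end{equation}
We shall use the abbreviations
\begin{gather*}
C_i(V,M)=\col\big(V,\ \Gamma_iM,\ (W_{ji}V)_{j\neq i}\big),\qquad
T_i=\diag\big(Q_i^{-1},\ \Sigma_i,\ (\tau_{ji}I)_{j\neq i}\big),\\
\Xi_i=\mathbf{B}_i\Sigma_i\mathbf{B}_i^T+\sum_{j\neq i}\tau_{ij}G_{ij}G_{ij}^T,\qquad
\Omega_i=\diag\big(\omega(\delta_{i\ell})\big).
\end{gather*}

\begin{thm}\label{char}
Fix $\alpha\in\Pi$ and $Y_i=\mathbf{X}_i^{-1}>0$, and consider
\begin{equation}\label{lmi0}
\begin{pmatrix}
\He(\mathbf{A}_iY_i+\mathbf{B}_i\Lambda_iM_i)+\Xi_i&*&*\\
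\Lambda_iM_i+\Sigma_i\mathbf{B}_i^T&\Sigma_i-R_i^{-1}&*\\
C_i(Y_i,M_i)&0&-T_i
\end{pmatrix}<0,\qquad i=1,\dots,N.
\end{equation}
\begin{enumerate}
\item[(i)] If (\ref{lmi0}) holds, the gains $K_i=M_iY_i^{-1}$ satisfy
(\ref{obj}) at $\alpha$.
\item[(ii)] If gains $K_i^+$ satisfy (\ref{obj}) at $\alpha$ for the
enlarged system, there are multipliers for which (\ref{lmi0}) holds
with $M_i=\Omega_iK_i^+Y_i$.
\end{enumerate}
\end{thm}

\begin{pf}
Put $x_i=Y_ip_i$ and $u_i=M_ip_i$. By a Schur complement, (\ref{lmi0})
says that each $H_i$ is a negative definite form in
$\zeta_i=(p_i,v_i)$. So (i) follows from (\ref{young}) and
(\ref{exact}).

For (ii) we apply Lemma \ref{scal} to $\sum_iH_i$. Here $P$ is the
matrix of $\sum_i\Phi_i$, and the pairs $(E_a\zeta,\tilde E_a\zeta)$
are $(b_{i\ell},\gamma_{i\ell}u_{i\ell})$ and
$(G_{ij}^Tp_i,W_{ij}x_j)$. Let $Z\geq0$ be nonzero. Every trace in
(\ref{dual}) depends only on the diagonal blocks $Z_i$ that correspond
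to the $\zeta_i$. Apply Lemma \ref{test} to Gaussian vectors with
covariances $Z_i$, and take the resulting $\zeta_i$ independent. Then
$\E\zeta_i\zeta_i^T=Z_i$, and the left side of (\ref{dual}) equals
\begin{equation}\label{lhs}
\sum_i\Big(\E\Phi_i+2\sum_\ell\gamma_{i\ell}\rms(b_{i\ell})\rms(u_{i\ell})
+2\sum_{j\neq i}\rms(G_{ij}^Tp_i)\rms(W_{ij}x_j)\Big).
\end{equation}
Let $u_i^+=K_i^+x_i$, so that
$u_{i\ell}=\omega(\delta_{i\ell})u^+_{i\ell}$. By Lemma
\ref{test}(i), inequality (\ref{key}) is valid for the pair
$(b_{i\ell},u^+_{i\ell})$. Omitting indices, it gives
$$
\lambda\,\E[bu]+\gamma\rms(b)\rms(u)\leq
\E\big[\lambda bu^++\lambda\Psi(\delta)|bu^+|\big].
$$
By Lemma \ref{test}(ii) and independence,
$$
\rms(G_{ij}^Tp_i)\rms(W_{ij}x_j)\leq
\kappa_{ij}\,\E\big[\|G_{ij}^Tp_i\|\,\|W_{ij}x_j\|\big].
$$
Hence (\ref{lhs}) is at most $\E F_\alpha^+(p,v;Yp,K^+Yp)$. This is
negative by (\ref{exact}) for the enlarged system, because
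$(p,v)\neq0$ with positive probability.
\end{pf}

The matrices $\Omega_i$ do not depend on $\alpha$. Thus Theorem
\ref{char} turns constant gains into constant gains, whatever the
dependence of $\mathbf{X}_i$ on the parameter.

\subsection{Stability problem}

We next show that $\Psi$ is a computational limit, already for the
stabilization of a single subsystem. The design in the following
subsection does not depend on this one.

The next lemma uses the subspace that \cite{GRSW,BRS} associate with
smooth label cover. We need a bound that also covers vectors
concentrated on few blocks. For this we use the tensor product
argument of Dinur and Steurer \cite{DS}, and we give the proof in
full.

\begin{lem}\label{gap}
For every $\eta\in(0,1)$ there is an integer $m\geq2$ with the
following property. Given a rational subspace $\mathcal{H}$ of vectors
$x=(x_w)_{w\in\mathcal{W}}$ with blocks $x_w\in\R^m$, it is NP-hard to
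distinguish between:
\begin{enumerate}
\item[(S)] $\mathcal{H}$ contains a vector whose blocks are all
standard basis vectors;
\item[(F)] $\sum_w\|x_w\|_\infty^2\leq\eta\|x\|^2$ for every
$x\in\mathcal{H}$.
\end{enumerate}
\end{lem}

\begin{pf}
We use the PCP theorem \cite{ALMSS} in this form. For some $c>0$, it
is NP-hard to distinguish satisfiable CNF formulas with three distinct
variables per clause from those in which every assignment violates at
least a fraction $c$ of the clauses.

A \emph{label} of a clause is one of its seven satisfying assignments.
A \emph{probe} of the clause is a blank symbol with probability $1/2$,
and otherwise a uniformly chosen variable of the clause. A label
answers a variable with its value, and answers the blank with a fixed
symbol.

Fix an integer $r\geq1$, and put $t=7^r$, $d=t^3r$ and $m=7^d$. Let
$\mathcal{W}$ be the set of $d$-tuples of clauses. The entries of $x_w$
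are indexed by the $d$-tuples $a$ of labels. Draw $w$ uniformly, and
draw a uniform $r$-element set $\mathcal{J}\subset\{1,\dots,d\}$. The
\emph{question} $y$ consists of $\mathcal{J}$, the clauses $w_j$ for
$j\notin\mathcal{J}$, and independent probes of $w_j$ for
$j\in\mathcal{J}$. The \emph{answer} of $a$ consists of the labels
$a_j$ for $j\notin\mathcal{J}$ and the answers to the probes. Let
$\pi_{wy}x_w$ be the vector, indexed by answers, obtained by adding the
entries of $x_w$ that give the same answer.

Define $\mathcal{H}$ by requiring that $\pi_{wy}x_w$ depend only on
$y$, over the pairs $(w,y)$ of positive probability, and call this
vector $z_y$. For fixed $r$ the construction takes polynomial time. A
satisfying assignment gives (S). We now assume that every assignment
violates at least a fraction $c$ of the clauses, and prove (F).

At most $t$ tuples share an answer. Given $w$, two distinct tuples
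$a,a'$ have the same answer with probability
$P_w(a,a')\leq r/d=t^{-3}$, since $\mathcal{J}$ must contain any
coordinate in which they differ.

\emph{Step 1.} For a family $f=(f_w)$ write
$\bar f_y=\E[\pi_{wy}f_w\mid y]$. We claim that, for some $\rho<1$
depending only on $c$,
\begin{equation}\label{contr}
\E\|\bar f_y\|^2\leq\rho^r\,\E\|f_w\|_1^2\qquad\text{whenever }f\geq0
\text{ entrywise}.
\end{equation}
Consider first one clause $w$ and one probe $y$. Define a seminorm by
$\nu(f)^2=\E[\|\bar f_y\|^2\mid y\text{ is not blank}]$. Jensen's
inequality gives $\nu(f)^2\leq\E\|f_w\|_1^2$ for every real $f$.

Suppose that each $f^0_w$ is a probability vector, and assign to each
variable $y$ a value that maximizes $\bar f^0_y$. Then $\nu(f^0)^2$ is
at most the probability that a label drawn from $f_w^0$ agrees with
this assignment on a random variable of $w$. On a violated clause,
every label disagrees on at least one variable. So
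$\nu(f^0)^2\leq1-c/3$.

In general write $f_w=\mu_wf_w^0$ with $\mu_w\geq0$, normalize
$\E\mu_w^2=1$, and put $\mu=\E\mu_w$. For the blank probe,
$\bar f_y=\mu$. The splitting $f_w=\mu f_w^0+(\mu_w-\mu)f^0_w$ then gives
$$
\E\|\bar f_y\|^2\leq\tfrac12\mu^2+
\tfrac12\min\Big\{1,\ \sqrt{1-c/3}+\sqrt{1-\mu^2}\Big\}^2 .
$$
The right side is continuous and less than one on $0\leq\mu\leq1$. Let
$\rho$ be its maximum.

For $d$-tuples, condition on $\mathcal{J}$. The map $f\mapsto\bar f$ is
then a tensor product of maps that preserve nonnegativity: the
one-probe map in the coordinates of $\mathcal{J}$, and the identity in
the others. Replace these factors, one at a time, by the map that sums
over the labels of a clause. At each replacement, apply all the other
factors first and freeze their coordinates. The one-probe bound gives
a factor $\rho$ for $j\in\mathcal{J}$, and $\|\cdot\|\leq\|\cdot\|_1$
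gives a factor one otherwise. This proves (\ref{contr}).

\emph{Step 2.} Let $x\in\mathcal{H}$ with $\E\|x_w\|^2=1$. Write
$x_w=x_w'+x_w''$, where $x_w'$ keeps the entries of modulus at most
$t^{-3/2}\|x_w\|$. Then
$$
\|\pi_{wy}x_w'\|_4^2\leq\|\pi_{wy}x_w'\|_\infty\|\pi_{wy}x_w'\|
\leq t^{-1/2}\,t^{1/2}\|x_w\|^2 .
$$
The vector $x''_w$ has at most $t^3$ nonzero entries, so
$$
\E\big[\|\pi_{wy}x_w''\|^2\mid w\big]\leq\|x_w''\|^2+t^{-3}\|x_w''\|_1^2
\leq2\|x_w\|^2 .
$$
Therefore $\E\|z_y\|_4^2\leq2(1+2)=6$.

\emph{Step 3.} Let $x_w^\circ$ keep only one entry of $x_w$ of largest
modulus, with index $a_w$, and let $f_w=|x_w^\circ|$ entrywise. Since
$\sum_aP_w(a,a_w)\leq t$, we have
$\sum_{a\neq a_w}P_w(a,a_w)^2\leq t^{-2}$. By Cauchy--Schwarz,
$$
\E\langle\pi_{wy}x_w,\pi_{wy}x^\circ_w\rangle\geq\E\|x_w\|_\infty^2-t^{-1}.
$$
The left side is at most $\E\langle|z_y|,\bar f_y\rangle$. By
H\"older's inequality, Step 2, (\ref{contr}) and
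$\E\|\bar f_y\|_1^2\leq\E\|f_w\|_1^2\leq1$, this is at most
$$
\E\big[\|z_y\|_4\,\|\bar f_y\|_1^{1/2}\,\|\bar f_y\|^{1/2}\big]\leq\sqrt6\,\rho^{r/4}.
$$
So (F) holds once $\sqrt6\,\rho^{r/4}+7^{-r}\leq\eta$.
\end{pf}

\begin{thm}\label{hard}
Fix rational numbers $0<\delta<1$ and $\delta\leq\delta'<\Psi(\delta)$.
For systems with rational data, $N=1$ and $\Lambda=I$, $Q=I$, $R=I$, it
is NP-hard to distinguish between:
\begin{enumerate}
\item[(A)] for $\Gamma=\delta'I$ there is a quadratic design with a
static gain;
\item[(B)] for every gain $K$ there are $\alpha\in\Pi$ and a constant
diagonal matrix $D$, with diagonal entries in $[1-\delta,1+\delta]$,
such that $\mathbf{A}+\mathbf{B}DK$ is not Hurwitz.
\end{enumerate}
\end{thm}

\begin{pf}
Let $\xi$ and $\sigma$ be independent vectors of independent signs,
with $\E\xi_a=0$ and $\E\sigma_a=\delta$. Write $\xi\sigma$ for the
entrywise product. Then
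$\E[\langle\xi,y\rangle\langle\xi\sigma,y\rangle]=\delta\|y\|^2$.

Take unit vectors $y$, of any dimensions, with $\|y\|_\infty\to0$. By
the Lindeberg central limit theorem,
$(\langle\xi,y\rangle,\langle\xi\sigma,y\rangle)$ converges in law to
a standard Gaussian pair with correlation $\delta$. The product of the
two components has second moment at most $3$, so its mean modulus
converges to $h(\delta)$. Choose $\eta'>0$ with
$\delta'(h(\delta)+2\eta')<\delta$. There is then $\beta\in(0,1)$,
independent of the dimension, such that for all $y$
\begin{equation}\label{clt}
\E|\langle\xi,y\rangle\langle\xi\sigma,y\rangle|\leq
(h(\delta)+\eta')\|y\|^2+\beta^{-2}\|y\|_\infty^2 .
\end{equation}
Indeed, the limit covers the case $\|y\|_\infty\leq\beta\|y\|$, and the
left side never exceeds $\|y\|^2$.

Take an instance of Lemma \ref{gap} with $\eta=\beta^2\eta'$. Let
$n=m|\mathcal{W}|$, let $P$ be the orthogonal projector onto
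$\mathcal{H}$, and let $\iota_w:\R^m\to\R^n$ be the inclusion of block
$w$. Since $\delta$ is rational, there is a list
$(\sigma^j)_{j\in\mathbb{Z}_q}$ in $\{\pm1\}^m$, of constant length,
whose uniformly chosen member has the law of $\sigma$. The actuators
are the triples
$\ell=(w,\xi,j)\in\mathcal{W}\times\{\pm1\}^m\times\mathbb{Z}_q$. For
$k\in\mathbb{Z}_q$, let $B^k$ have columns
$(2^mq)^{-1}P\iota_w(\xi\sigma^{j+k})$. The vertices $(A,B)$ of the
polytope are all pairs
\begin{gather}
\big(P-I\pm3mn^3(e_ae_b^T-e_be_a^T),\ B^k\big),\qquad a<b,\label{v1}\\
\big(-3mI,\ \pm e_ae_\ell^T\big),\label{v2}
\end{gather}
where the $e$'s are standard basis vectors. These data are rational and
computable in polynomial time.

\emph{(F) implies (A).} Let $K$ have rows $-(P\iota_w\xi)^T$. Every
admissible $u^F$ is of the form $Du$, with $D$ diagonal and
$|D_{\ell\ell}-1|\leq\delta'$. Put $y=Px$. At a vertex (\ref{v1}),
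(\ref{clt}) and (F) give
\begin{align*}
x^T(A+BDK)x&\leq-\|x-y\|^2-\delta\|y\|^2+
\delta'\sum_w\E|\langle\xi,y_w\rangle\langle\xi\sigma,y_w\rangle|\\
&\leq-\|x-y\|^2-\big(\delta-\delta'(h(\delta)+2\eta')\big)\|y\|^2 .
\end{align*}
At a vertex (\ref{v2}), the same form is at most
$(-3m+2\sqrt m)\|x\|^2$. It is therefore uniformly negative definite on
the polytope, and a large multiple of $I$ serves as $\mathcal{X}$.

\emph{(S) implies (B).} Suppose that some $K$ makes all the matrices in
(B) Hurwitz. The vertices (\ref{v2}) with $D=I$ give the eigenvalues
$-3m\pm K_{\ell a}$, so $|K_{\ell a}|<3m$ for all $\ell,a$. Let
$x\in\mathcal{H}$ have blocks $e_{a_w}$, and let $D^k$ have diagonal
entries $1-\delta\sigma^{j+k}_{a_w}$. Entry $\ell$ of the row vector
$x^TB^kD^k$ is
$$
(2^mq)^{-1}\xi_{a_w}\big(\sigma_{a_w}^{j+k}-\delta\big),
$$
whose sum over $k$ is zero. Hence, for some $k$, the matrix
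$E=B^kD^kK$ satisfies $x^TEx\geq0$.

The entries of $E$ have modulus at most
$6m\sqrt m\,|\mathcal{W}|\leq6mn$. So $S=\frac12(E-E^T)$ satisfies
$\sum_{a<b}|S_{ab}|\leq3mn^3$, and $(P-I-S,B^k)$ is a convex
combination of vertices (\ref{v1}). Its closed-loop matrix $P-I-S+E$ is
symmetric, and its quadratic form is nonnegative at $x\neq0$. It is not
Hurwitz, which is a contradiction.
\end{pf}

Consider a polynomial-time method that either reports failure or
returns a static gain stabilizing the system at tolerance $\delta$. It
must report failure in case (B). Unless $\mathrm{P}=\mathrm{NP}$, it
must therefore also fail on some systems that have a quadratic design
at tolerance $\delta'$.

\subsection{Reliable guaranteed cost control}

The design variables are matrices $V_i$ and $M_i$, common to all
vertices, together with matrices $Y_{ik}>0$ and multipliers
$\tau_{ijk}$, $\Sigma_{ik}$ for each vertex $k$. Let $T_{ik}$,
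$\Xi_{ik}$ and $H_{ik}$ be $T_i$, $\Xi_i$ and $H_i$ at vertex $k$ with
these multipliers, and put $S_{ik}=A_{ik}V_i+B_{ik}\Lambda_iM_i$. For
$\varepsilon>0$, let $\mathcal{L}(\varepsilon)$ be the LMI system
\begin{equation}\label{lmi}
\begin{pmatrix}
\He(S_{ik})+\Xi_{ik}&*&*&*\\
Y_{ik}-V_i+\varepsilon S_{ik}^T&-\varepsilon\He(V_i)&*&*\\
\Lambda_iM_i+\Sigma_{ik}B_{ik}^T&\varepsilon\Lambda_iM_i&\Sigma_{ik}-R_i^{-1}&*\\
C_i(V_i,M_i)&\varepsilon C_i(V_i,M_i)&0&-T_{ik}
\end{pmatrix}<0
\end{equation}
for $i=1,\dots,N$ and $k=1,\dots,L$. Let $\mathcal{L}(0)$ be the system
obtained by imposing $Y_{ik}=V_i$ and deleting the second block row and
column. These systems have polynomial size; failure patterns are not
enumerated.

For comparison, \cite[Theorem 3]{PRR} assumes $W_i>0$ and $R_i<I$. With
$G_i=(G_{ij})_{j\neq i}$ and the indices $i,k$ omitted, it requires
\begin{equation}\label{old}
\begin{pmatrix}
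-\He(V)&*&*&*&*\\
AV+Y+B(I-R)^{-1}\Lambda M&-Y&*&*&*\\
0&(G,\ B)^T&-\diag(I,I-R)&*&*\\
\hat C&0&0&-\hat T&*\\
V&0&0&0&-Y
\end{pmatrix}<0,
\end{equation}
where $\hat C=\col(V,V,\Lambda M,\Gamma M,R\Lambda M)$ and
$\hat T=\diag(Q^{-1},W^{-1},R^{-1},I,I-R)$. (Our $M_i$ is called $N_i$
there. We read the matrix $F_i$ of that paper as a block column, as its
derivation requires.) The cost bound stated there is (\ref{bound}) with
$\sum_k\alpha_kY_{ik}^{-1}$ in place of $\mathbf{X}_i$.

The following is our main result.

\begin{thm}\label{main}
Consider the system (\ref{sys})--(\ref{fail}) under Assumption
\ref{as1}, with any weights $Q_i>0$ and $R_i>0$.
\begin{enumerate}
\item[(i)] If $\mathcal{L}(\varepsilon)$ is feasible for some
$\varepsilon\geq0$, then
$$
K_i=M_iV_i^{-1},\qquad
\mathbf{X}_i=\Big(\sum_{k=1}^L\alpha_kY_{ik}\Big)^{-1}
$$
define a reliable guaranteed cost control. The bound (\ref{bound})
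holds, and $\mathbf{X}_i\leq\sum_k\alpha_kY_{ik}^{-1}$.
\item[(ii)] If $W_i>0$ and $R_i<I$, every solution of (\ref{old})
solves $\mathcal{L}(1)$ with $\tau_{ijk}=1$ and $\Sigma_{ik}=I$.
\item[(iii)] If the enlarged system has a quadratic design with matrix
$\mathcal{X}$, then $\mathcal{L}(\varepsilon)$ is feasible for
$\varepsilon=0$ and for all sufficiently small $\varepsilon>0$, with
$\mathbf{X}_i\leq\mathcal{X}_{ii}$ for all $i$ and $\alpha$.
\end{enumerate}
\end{thm}

\begin{pf}
(i) Let $\varepsilon>0$. Since $\He(V_i)>0$, the matrix $V_i$ is
invertible. Put $x_i=V_i(p_i+\varepsilon r_i)$ and
$u_i=M_i(p_i+\varepsilon r_i)=K_ix_i$. By a Schur complement,
(\ref{lmi}) is equivalent to
\begin{equation}\label{form}
H_{ik}+2r_i^T(Y_{ik}p_i-x_i)<0\quad\text{for all }(p_i,r_i,v_i)\neq0 .
\end{equation}
Sum over $i$ and use (\ref{young}) at vertex $k$; this removes the
multipliers. The vectors $x$ and $u$ do not depend on $k$, and
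$F_\alpha$ is convex in $\alpha$. Averaging with the weights $\alpha_k$
therefore gives
$$
F_\alpha(p,v;x,u)+2\sum_ir_i^T(\mathbf{X}_i^{-1}p_i-x_i)<0
\quad\text{for all }(p,r,v)\neq0 .
$$
Choose $r_i$ so that $x_i=\mathbf{X}_i^{-1}p_i$. This yields
(\ref{exact}), and hence (\ref{obj}). For $\varepsilon=0$ the same
argument applies with $r=0$. The last claim is the operator convexity
of the inverse.

(ii) Omit the indices and take $\varepsilon=1$ and unit multipliers.
Put $a=p+r$, $x=Va$, $u=Ma$, $w=\Lambda u$ and $\beta=B^Tp$. As $R<I$,
the function $H$ is strictly concave in $v$. Using
$(R^{-1}-I)^{-1}=(I-R)^{-1}-I=R(I-R)^{-1}$, its maximum over $v$ is
$$
\Theta=2p^TAx+x^T(Q+W)x+\|G^Tp\|^2+\|\Gamma u\|^2
+\beta^T(I-R)^{-1}(\beta+2w)+w^TR(I-R)^{-1}w .
$$
Now eliminate the last three block rows and columns of (\ref{old}).
Since $R+R(I-R)^{-1}R=R(I-R)^{-1}$, the result is
$$
\Theta-2a^Tx+2p^TYa-p^TYp+x^TY^{-1}x<0\quad\text{for all }(a,p)\neq0 .
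$$
Its left side equals
$$
\Theta+2r^T(Yp-x)+(x-Yp)^TY^{-1}(x-Yp).
$$
This proves (\ref{form}) when $(p,r)\neq0$. When $p=r=0$, (\ref{form})
reads $v^T(I-R^{-1})v<0$, which also holds.

(iii) Let $\col(Y,U)$ be the block column of $\mathcal{X}^{-1}$ that
corresponds to $x$, and put $M^+=KY+C_cU$. At the state
$(x,z)=(Yp,Up)$, the control is $M^+p$ and the derivative of the
Lyapunov function is $2p^T\dot x$. By (\ref{max}),
\begin{equation}\label{full}
F^+_\alpha(p,v;Yp,M^+p)<0\quad\text{for all }(p,v)\neq0,\ \alpha\in\Pi .
\end{equation}
Choose a sign for each subsystem, and let $D$ and $D'$ be the diagonal
matrices that apply these signs to states and to inputs. Then
$F^+_\alpha(Dp,D'v;Dx,D'u)=F_\alpha^+(p,v;x,u)$. So (\ref{full}) also
holds for the pair $(DYD,D'M^+D)$. By convexity in $(x,u)$, it holds
for the average of these pairs over all signs. That average consists
of the diagonal blocks $Y_{ii}$ and $M^+_{ii}$.

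By (\ref{exact}), the gains $K_i^+=M^+_{ii}Y_{ii}^{-1}$ and the matrices
$Y_{ii}^{-1}$ satisfy (\ref{obj}) for the enlarged system. Apply Theorem
\ref{char}(ii) at each vertex. This gives a solution of
$\mathcal{L}(0)$ with
$$
V_i=Y_{ik}=Y_{ii},\qquad M_i=\Omega_iM_{ii}^+ .
$$
The matrix $\mathbf{X}_i=Y_{ii}^{-1}$ is a Schur complement in
$\mathcal{X}$, so it is at most $\mathcal{X}_{ii}$.

Finally, insert this solution in (\ref{lmi}) and multiply the second
block row and column by $\varepsilon^{-1/2}$. As $\varepsilon\to0$, the
matrix tends to the direct sum of $-2Y_{ii}$ and the matrix of
$\mathcal{L}(0)$. It is therefore negative definite for small
$\varepsilon$.
\end{pf}

Condition (\ref{old}) has no such converse, for any finite
interconnection factor. Take two scalar subsystems with $A_i=-1$,
$B_i=0$, $G_{ij}=Q_i=1$, $R_i=1/2$ and $W_{12}=W_{21}=w\in(0,1)$. By
(ii) and (\ref{form}) with $r_i=v_i=0$, condition (\ref{old}) would
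imply $(V_i-1)^2+w^2V_i^2<0$. So it fails however small $w$ is. In
contrast, $\mathcal{L}(0)$ holds with $M_i=0$, $\Sigma_i=1$ and
$0<V_1=V_2=\tau_{12}=\tau_{21}<1-w^2$.

Neither of the two enlargements in (iii) can be reduced.

\begin{thm}\label{sharp}
\begin{enumerate}
\item[(i)] Let $0<\delta<1$ and $0\leq\delta'<\Psi(\delta)$. There is a
system with $N=1$, $n_1=2$, $L=2$ and $\Lambda=I$ that has a quadratic
design for $\Gamma=\delta'I$, while for $\Gamma=\delta I$ every
$\mathcal{L}(\varepsilon)$ is infeasible.
\item[(ii)] Let $n,n'\geq1$ and $0<\kappa<1/(c_nc_{n'})$. There is a
system with $B_i=0$, whose interconnections all join a subsystem of
order $n$ and one of order $n'$, for which every
$\mathcal{L}(\varepsilon)$ is infeasible, while a quadratic design
exists when each $W_{ij}$ is replaced by $\kappa W_{ij}$.
\end{enumerate}
\end{thm}

\begin{pf}
(i) Let $a_1,\dots,a_s$ be equally spaced unit vectors in the plane, and
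let $O_\pm$ be the rotations by $\pm\arccos\delta$. Take $A=0$ and two
vertices $B_\pm$ with columns $O_\pm a_\ell/s$. Let $K$ have rows
$-a_\ell^T$. For $\|x\|=1$, the largest value of $x^TB_\pm u^F$ at
tolerance $\delta'$ is
$$
\frac1s\sum_\ell\Big(-(x^TO_\pm a_\ell)(x^Ta_\ell)
+\delta'\big|(x^TO_\pm a_\ell)(x^Ta_\ell)\big|\Big).
$$
As $s\to\infty$, this tends uniformly to the mean over the unit circle.
By homogeneity that mean is half the standard Gaussian mean, namely
$\frac12(-\delta+\delta'h(\delta))<0$. So for large $s$ there is a
quadratic design, with $\mathcal{X}$ a large multiple of $I$.

Suppose that $\mathcal{L}(\varepsilon)$ holds for $\Gamma=\delta I$.
Taking $r=v=0$ in (\ref{form}) gives
$$
\He(B_\pm M)+B_\pm\Sigma_\pm B_\pm^T+\delta^2M^T\Sigma_\pm^{-1}M<0 .
$$
Let $m_\ell^T$ be the rows of $M$. Taking traces and using the
arithmetic--geometric mean inequality, we get
$\sum_\ell(m_\ell^TO_\pm a_\ell+\delta\|m_\ell\|)<0$. Since
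$O_++O_-=2\delta I$, adding the two inequalities gives
$\sum_\ell(m_\ell^Ta_\ell+\|m_\ell\|)<0$, which is impossible.

(ii) For each prime $q$, choose pairs of unit vectors
$(a_e,b_e)\in\R^n\times\R^{n'}$, $e\in\mathbb{Z}_q$, whose empirical
distribution tends, as $q\to\infty$, to the uniform law on the product
of the two spheres. By equicontinuity,
$$
\mu_q:=\max_{\|x\|=\|y\|=1}\frac1q\sum_e|a_e^Tx|\,|b_e^Ty|
\longrightarrow\frac{c_nc_{n'}}{\sqrt{nn'}} .
$$
Take $q^2$ subsystems $i=(i_1,i_2)\in\mathbb{Z}_q^2$ of order $n$, and
$q^2$ further subsystems $j=(j_1,j_2)\in\mathbb{Z}_q^2$ of order $n'$.
Let $L=1$, and let all of them have $A=-I$ and $B=0$. With
$e=e(i,j)=i_1j_1+i_2+j_2$ and $g=\sqrt{nn'}/q^2$, put
$$
G_{ij}=ga_e,\qquad W_{ij}=b_e^T,\qquad G_{ji}=gb_e,\qquad W_{ji}=a_e^T .
$$
There are no other interconnections.

Let $\Delta_e$ be the zero--one matrix of the relation $e(i,j)=e$. Its
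row sums are $q$. Two distinct rows $i,i'$ have exactly one common $1$
if $i_1\neq i_1'$, and none otherwise. Hence
$\tilde\Delta_e=\Delta_e-q^{-1}\mathbf{1}\mathbf{1}^T$ satisfies
$\tilde\Delta_e\tilde\Delta_e^T=qI-I_q\otimes\mathbf{1}_q\mathbf{1}_q^T\leq qI$,
where $\mathbf{1}$ denotes a vector of ones. Let $x'$ and $x''$ be the
stacked states of the two groups. Splitting each $\Delta_e$ in this way
gives
$$
\sum_{i,j}|a_{e(i,j)}^Tx_i|\,|b_{e(i,j)}^Tx_j|
\leq\mu_q\sum_{i,j}\|x_i\|\|x_j\|+q^{3/2}\|x'\|\|x''\|
\leq\tfrac12\big(q^2\mu_q+q^{3/2}\big)\|x\|^2 .
$$
With the bounds $\kappa W_{ij}$, it follows that
$$
x^T\dot x\leq-\big(1-\kappa\sqrt{nn'}\,(\mu_q+q^{-1/2})\big)\|x\|^2 .
$$
For large $q$ this is negative definite, so $K=0$ and a large multiple
of $I$ form a quadratic design.

Suppose that $\mathcal{L}(\varepsilon)$ holds with the bounds $W_{ij}$.
In (\ref{form}), take $v_i=0$ and choose $r_i$ so that $x_i=Y_ip_i$. For
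each subsystem $i$ of either group, we obtain
$$
-2Y_i+\sum_{j}\big(\tau_{ij}G_{ij}G_{ij}^T+\tau_{ji}^{-1}Y_iW_{ji}^TW_{ji}Y_i\big)<0 .
$$
Multiply by $Y_i^{-1}/n_i$, take traces, and add over all $2q^2$
subsystems:
$$
\sum_{i,j}\Big(\tau_{ij}g^2\frac{a_e^TY_i^{-1}a_e}{n}
+\frac{b_e^TY_jb_e}{\tau_{ij}n'}
+\tau_{ji}g^2\frac{b_e^TY_j^{-1}b_e}{n'}
+\frac{a_e^TY_ia_e}{\tau_{ji}n}\Big)<4q^2 .
$$
For a unit vector $a$ we have $(a^TYa)(a^TY^{-1}a)\geq1$. By the
arithmetic--geometric mean inequality, each of the $q^4$ summands is
then at least $4g/\sqrt{nn'}=4/q^2$. This is a contradiction.
\end{pf}

Some restriction on the Lyapunov functions of the comparison class is
unavoidable for a polynomial-time method. If $N=1$ and $\mathbf{B}=0$,
Definition \ref{rgcc} can be met exactly when every matrix of the
polytope is Hurwitz, whatever the tolerances are. Deciding this is
NP-hard \cite{GO}.

Finally, let the initial state be random with $\E x_0x_0^T=I$. Theorem
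\ref{main}(i) gives
$$
\E(J)\leq\bar J:=\max_k\sum_{i=1}^N\tr(Y_{ik}^{-1}).
$$
For fixed $\varepsilon$, minimizing $\bar J$ subject to
$\mathcal{L}(\varepsilon)$ is a semidefinite program. Its value at
$\varepsilon=1$ is at most the mean cost bound of \cite{PRR}. Its value
at $\varepsilon=0$ is at most the mean cost bound
$\sum_i\tr\mathcal{X}_{ii}$ of every quadratic design for the enlarged
system. Two semidefinite programs thus secure both guarantees.

\section{Conclusions}

We have obtained a reliable decentralized design for polytopic
interconnected systems that accepts arbitrary positive definite weights
and singular interconnection bounds, and that recovers every gain given
by \cite[Theorem 3]{PRR} with no larger cost bound. Its conservatism has
been measured against all linear time-invariant controllers with a
parameter-independent quadratic Lyapunov function. The loss is described
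by the tolerance function $\Psi$ and the factors $\kappa_{ij}$, neither
of which depends on the number of subsystems, vertices or actuators.
Both are sharp for the LMI. At rational tolerances, $\Psi$ is also
optimal among polynomial-time methods of static feedback design unless
$\mathrm{P}=\mathrm{NP}$; this last result uses subsystems of unbounded
order. Nonlinear controllers and nonquadratic Lyapunov functions lie
outside the comparison.

\end{document}
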